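# Exact trade-offs between the six perspectives of confirmation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greco, Słowiński and Szczęch showed that strict monotonicity of a confirmation measure in one of six perspectives excludes strict monotonicity in the others. We replace this exclusion by a sharp quantitative theorem for 2×2 tables with non-zero margins. Given any six tolerances for violations of monotonicity, and any two confirmatory (or two disconfirmatory) tables, we find the largest possible difference between the values of a measure on them. Neither strictness nor continuity is assumed. Zero tolerances yield a classification of the measures monotonic in any set of perspectives. For continuous normalized measures, we show that the attainable tolerances are described by six linear inequalities. Each such measure has a worst-case violation of at least 1/2 in some perspective, and the mean of the known measures $Z$ and $A$ attains 1/2 in all six. The conflict persists for datasets of a fixed size $n$: a measure monotonic in three perspectives is constant on all but a fraction $O(1/n)$ of the confirmatory tables, and this order cannot be improved in general.

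**Keywords:** Confirmation measures, Rule evaluation, Monotonicity, Stability, Contingency tables

## 1. Introduction

A rule such as "if a message contains a shortened link, then it is spam" is confirmatory when its premise $E$ raises the probability of its conclusion $H$. One can check this by comparing the share of spam among such messages with its share among all messages, or among the remaining ones. One can also ask how often spam contains such links. These tests always agree on whether there is confirmation (see [10] for a recent account). They disagree on which of two rules is the better one.

Greco, Słowiński and Szczęch [6] organized these comparisons into six *perspectives* and attached a monotonicity property to each. Their central result, Theorems 1 and 8 of [6], says that no measure is strictly monotonic in two perspectives. We call it the exclusion theorem. It does not say what happens without strictness, how large the unavoidable violations are, or how many rules are affected when the size of the dataset is fixed.

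The closest related results are representation theorems for single measures. Edwards [4] derived the odds ratio from the requirement that association be computable from either family of conditional probabilities. Milne [9] axiomatized the log probability ratio, and Crupi, Chater and Tentori [2] the probability ratio and the likelihood ratio. Crupi and Tentori [3] characterized the measure $Z$, and Sprenger [13] several functions of $\Pr(H|E)$ and $\Pr(H|\neg E)$. Adequacy conditions and their conflicts are studied in [1], [5], [12]. The axioms in these works are required to hold exactly. Optimal compromises between the rankings given by two classification scores are studied in [11], which is a different problem from ours.

We measure a failure of monotonicity by its largest size, called the *defect*, and prove the following.

- For any upper bounds on the six defects and any two non-neutral tables of the same sign, there is an exact formula for the largest possible drop of a measure from one table to the other (Theorem 1, the main result).
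- Measures monotonic in several perspectives can be classified without strictness. When zero entries are admitted, a measure strictly monotonic in one perspective is not even weakly monotonic in another. When they are not admitted, the exclusion theorem has exactly nine exceptional pairs (Theorem 2).
- For continuous normalized measures, the attainable bounds on the defects form an explicit polyhedron (Theorem 3).
- The upper bounds have counterparts for a fixed dataset size, away from nearly degenerate tables (Theorem 4).
- One simple measure minimizes the largest defect among continuous normalized measures and has all the properties recommended in [6] (Theorem 5).

For the odds ratio, the probability ratio and the likelihood ratio, the zero-defect case is essentially contained in [2], [4], [9], and a closely related argument underlies [3]. We do not claim these individual characterizations as new.

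Section 2 fixes the notation. Section 3 presents the main theorem and the classification. Section 4 treats continuity, symmetry and fixed dataset size. Section 5 examines particular measures, and Section 6 concludes. Proofs are in the Appendix.

## 2. Preliminaries about tables, perspectives and defects

A rule $E\to H$ is described by a table $t=(a,b,c,d)$, whose entries correspond to $E\wedge H$, $\neg E\wedge H$, $E\wedge\neg H$ and $\neg E\wedge\neg H$. We put $n=a+b+c+d$.

Let $\mathcal T$ be the set of non-negative real tables whose margins $a+b$, $c+d$, $a+c$, $b+d$ are all positive. Let $\mathcal T^\circ$ be the subset of *positive* tables, those with no zero entry. A *domain* is one of four sets: $\mathcal T$, $\mathcal T^\circ$, or the set of all integer tables in one of them. We write

$$x=\Pr(H|E)=\frac a{a+c},\qquad h=\Pr(H)=\frac{a+b}n,\qquad y=\Pr(H|\neg E)=\frac b{b+d},$$

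$$u=\Pr(E|H)=\frac a{a+b},\qquad e=\Pr(E)=\frac{a+c}n,\qquad v=\Pr(E|\neg H)=\frac c{c+d}.$$

Primed symbols refer to a table $t'$. Each perspective $P$ compares a left-hand probability $\ell_P$ with a right-hand probability $r_P$.

Table 1. The pairs $(\ell_P,r_P)$

| Family | basic | strong | converse |
|---|---|---|---|
| Bayesian | B: $(x,h)$ | SB: $(x,y)$ | CB: $(h,y)$ |
| likelihoodist | L: $(u,e)$ | SL: $(u,v)$ | CL: $(e,v)$ |

Each difference $\ell_P-r_P$ has the sign of $ad-bc$, which we call the sign of $t$. A table is *confirmatory*, *neutral* or *disconfirmatory* when its sign is positive, zero or negative. A *confirmation measure* on a domain is any real function $m$ such that $m(t)$ has the sign of $t$. It is *qualitative* if it depends on that sign only.

**Definition 1.** Write $t\preceq_P t'$ if $\ell_P(t)\le\ell_P(t')$ and $r_P(t)\ge r_P(t')$. The *defect* of $m$ in $P$ is

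$$\delta_P(m)=\sup\{m(t)-m(t'):\ t\preceq_Pt'\}\in[0,\infty].$$

The measure is *monotonic* in $P$ if $\delta_P(m)=0$. It is *strictly monotonic* if, in addition, $m(t)<m(t')$ whenever $t\preceq_Pt'$ holds and $t'\preceq_Pt$ fails.

In [6], monotonicity means that $m=f(\ell_P,r_P)$, where $f:[0,1]^2\to\mathbb R$ is non-decreasing in the first argument, non-increasing in the second, and zero on the diagonal. This implies our condition, and for bounded measures the two are equivalent. Indeed, for $p>q$ one can take $f(p,q)=\sup(\{0\}\cup\{m(t):\ell_P(t)\le p,\ r_P(t)\ge q\})$, and dually for $p<q$.

For example, the tables $(45,5,5,45)$ and $(18,32,2,48)$ both have $x=0.9$ and $h=0.5$. The measure $S=x-y$ gives them the values $0.8$ and $0.5$, so $\delta_{\rm B}(S)\ge0.3$.

Negating the conclusion sends $t$ to $\bar t=(c,d,a,b)$ and reverses its sign. Let $P\mapsto\bar P$ exchange L with CL and fix the other four perspectives. Then

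$$t\preceq_Pt'\iff\bar t'\preceq_{\bar P}\bar t.\tag{1}$$

Every statement about confirmatory tables therefore has a counterpart for disconfirmatory ones.

## 3. Monotonicity in several perspectives of confirmation

### 3.1. Three kinds of pairs of perspectives

The fifteen pairs of perspectives fall into three kinds:

- two *opposite* pairs, {B, CB} and {L, CL};
- four *adjacent* pairs, {B, SB}, {CB, SB}, {L, SL} and {CL, SL}, whose *shared quantities* are $x$, $-y$, $u$ and $-v$, respectively;
- nine *crossed* pairs, with one member from each family.

A crossed pair also has a quantity in common, the ratio $\rho_{PQ}$ of Table 2. These ratios take values in $[0,\infty]$, and $0/0$ does not occur on $\mathcal T$.

Table 2. The ratios $\rho_{PQ}$

| | L | SL | CL |
|---|---|---|---|
| **B** | $\dfrac{an}{(a+b)(a+c)}$ | $\dfrac{a(c+d)}{c(a+b)}$ | $\dfrac{(a+c)(c+d)}{cn}$ |
| **SB** | $\dfrac{a(b+d)}{b(a+c)}$ | $\dfrac{ad}{bc}$ | $\dfrac{d(a+c)}{c(b+d)}$ |
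| **CB** | $\dfrac{(a+b)(b+d)}{bn}$ | $\dfrac{d(a+b)}{b(c+d)}$ | $\dfrac{dn}{(b+d)(c+d)}$ |

Let $\psi_P(z)$ be $z$, $z/(1-z)$ or $1/(1-z)$ according as $P$ is basic, strong or converse. Substitution gives

$$\rho_{PQ}=\frac{\psi_Q(\ell_P)}{\psi_Q(r_P)}=\frac{\psi_P(\ell_Q)}{\psi_P(r_Q)}.\tag{2}$$

Hence $\rho_{PQ}-1$ has the sign of the table. Moreover, $\rho_{PQ}$ is monotonic in both $P$ and $Q$, and strictly so on positive tables.

### 3.2. The order generated by a set of perspectives

Let $\mathcal S$ be a non-empty set of perspectives. Write $t\preceq_{\mathcal S}t'$ if some finite chain of tables of the domain leads from $t$ to $t'$, each step being $\preceq_P$ for some $P\in\mathcal S$. Violations of monotonicity can accumulate along a chain, so we need to know how short it can be made.

**Lemma 1.** On any domain, two confirmatory tables satisfy $t\preceq_{\mathcal S}t'$ if and only if the condition in Table 3 holds. In that case there is a chain of at most three steps that uses each member of $\mathcal S$ at most once. ♦

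Table 3. The relation $t\preceq_{\mathcal S}t'$ for confirmatory tables

| $\mathcal S$ | Condition |
|---|---|
| one perspective $P$ | $t\preceq_Pt'$ |
| an adjacent pair | the shared quantity does not decrease |
| a crossed pair $\{P,Q\}$ other than {SB, SL} | $\rho_{PQ}(t)\le\rho_{PQ}(t')$ |
| {SB, SL} | $\rho_{\rm SB,SL}(t)\le\rho_{\rm SB,SL}(t')$, and $b=0\Rightarrow b'=0$, and $c=0\Rightarrow c'=0$ |
| three or four of B, SB, SL, CL | $c=0\Rightarrow c'=0$ |
| three or four of CB, SB, SL, L | $b=0\Rightarrow b'=0$ |
| any other set | always true |

### 3.3. The exact bound for approximately monotonic measures

Suppose that a user accepts a defect of at most $w_P$ in each perspective $P$. The value $w_P=0$ demands monotonicity, and $w_P=\infty$ demands nothing.

**Theorem 1.** Fix a domain and tolerances $w_P\in[0,\infty]$. For any two distinct tables $t,t'$ that are both confirmatory or both disconfirmatory,

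$$\sup\big\{m(t)-m(t'):\ \delta_P(m)\le w_P\text{ for all }P\big\}=\min\Big\{\sum_{P\in\mathcal S}w_P:\ t\preceq_{\mathcal S}t'\Big\}.\tag{3}$$

Here $m$ ranges over confirmation measures, and the admissible sets $\mathcal S$ are given by Table 3 and (1). If the supremum is finite, a bounded measure attains it. ♦

For instance, take $t=(3,1,1,3)$ and $t'=(2,1,1,2)$. The admissible sets are the opposite pairs and the sets with at least three members. So (3) equals the least of $w_{\rm B}+w_{\rm CB}$, $w_{\rm L}+w_{\rm CL}$ and the sum of the three smallest tolerances. By Table 3, this is also the optimal bound on how much a measure can vary over all positive confirmatory tables.

Let $\operatorname{dist}(m,\mathcal S)$ be the uniform distance from $m$ to the confirmation measures that are monotonic in every member of $\mathcal S$.

**Corollary 1.** On any domain, $\operatorname{dist}(m,\{P\})=\delta_P(m)/2$ and

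$$\operatorname{dist}(m,\mathcal S)\le\sum_{P\in\mathcal S}\operatorname{dist}(m,\{P\}).\quad♦$$

### 3.4. Classification of exactly monotonic measures

A measure is monotonic in all members of $\mathcal S$ exactly when it preserves $\preceq_{\mathcal S}$. Table 3 thus describes these measures for all 63 sets $\mathcal S$. We spell out the main cases.

**Theorem 2.** Let $m$ be a confirmation measure on a domain.

1. It is monotonic in a crossed pair $\{P,Q\}$ if and only if it is a non-decreasing function of $\rho_{PQ}$. For {SB, SL} we assume here that the domain consists of positive tables.
2. It is monotonic in an adjacent pair if and only if, on the tables of each sign, it is a non-decreasing function of the shared quantity.
3. It is monotonic in an opposite pair if and only if it is qualitative. On a domain of positive tables, the same holds for every set of at least three perspectives.
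4. If the domain admits zero entries and $m$ is strictly monotonic in one perspective, then $m$ is monotonic in no other.
5. If the domain consists of positive tables and $m$ is strictly monotonic in $P$, then $m$ is monotonic in at most one other perspective $Q$, and $\{P,Q\}$ is then crossed. For every crossed pair, $(\rho_{PQ}-1)/(\rho_{PQ}+1)$ is strictly monotonic in both members on such a domain. ♦

Part 4 contains the exclusion theorem, and part 5 shows that this theorem depends on zero entries. The distinction matters when reading [6]. Theorem 6 there asserts the existence of measures that are strictly monotonic in B and invariant under exchanging $E$ and $H$. Such a measure is strictly monotonic in L too. It exists on $\mathcal T^\circ$, but not on $\mathcal T$.

## 4. Properties of approximately monotonic measures

### 4.1. Continuous normalized measures

A measure is *normalized* if $\sup|m|=1$. Its defects are then at most 1, because a violation can occur only between tables of the same sign. A qualitative measure avoids all violations by jumping at neutrality. Once jumps are forbidden, the trade-off is as follows.

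**Theorem 3.** Let $w_P\in[0,\infty]$. A continuous normalized confirmation measure on $\mathcal T$ with $\delta_P(m)\le w_P$ for all $P$ exists if and only if

$$w_P+w_Q\ge1\quad\text{for each of the six adjacent or opposite pairs }\{P,Q\}.\tag{4}$$

♦

Thus a continuous normalized measure that is monotonic in one perspective has the worst possible defect in the other two perspectives of the same family. Condition (4) imposes no constraint between the two families.

### 4.2. Symmetry properties

The seven symmetries of [6], together with the identity, form a dihedral group [7], [14]. They state that $m(a,b,c,d)$ equals:

- $-m(b,a,d,c)$ for ES, and $-m(c,d,a,b)$ for HS;
- $m(a,c,b,d)$ for IS, $m(d,c,b,a)$ for EHS, and $m(d,b,c,a)$ for EHIS;
- $-m(b,d,a,c)$ for EIS, and $-m(c,a,d,b)$ for HIS.

The next statement removes strictness from the impossibility results for single symmetries in Theorems 6 and 9 of [6], and makes them quantitative.

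**Corollary 2.** Let a confirmation measure $m$ on a domain satisfy ES, EHS, EIS or HIS, and let $P$ be B or CB. Then $|m(t)-m(t')|\le2\delta_P(m)$ for all tables of the same sign. In particular, $m$ is qualitative if it is monotonic in $P$. The same holds for L and CL, with HS in place of ES. ♦

### 4.3. Datasets of a fixed size

Rules induced from one dataset share the same total $n$, whereas the chains of Lemma 1 may pass through much larger integer tables. We therefore consider the set $\mathcal T_n$ of integer tables in $\mathcal T$ with total $n$.

Call a table *stable* if $ad-bc\ge\max(a,d)$. Such a table is confirmatory, and deleting one object cannot make $ad-bc$ negative. Let $\mathcal R_n$ be the set of stable tables in $\mathcal T_n$ whose entries are all at least 12.

**Theorem 4.** Let $m$ be a confirmation measure on $\mathcal T_n$, with defects $\delta_P$ computed within $\mathcal T_n$.

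1. If $\{P,Q\}$ is opposite and $t,t'\in\mathcal R_n$, then $m(t)-m(t')\le\delta_P+\delta_Q$. The same holds for an adjacent pair if its shared quantity increases by at least $1/(n-1)$ from $t$ to $t'$.
2. For any three distinct perspectives $P,Q,R$ and all $t,t'\in\mathcal R_n$, we have $m(t)-m(t')\le3(\delta_P+\delta_Q+\delta_R)$.
3. For each $\eta>0$ there is a constant $C$, depending only on $\eta$, with the following property. If $\{P,Q\}$ is crossed, $t,t'\in\mathcal T_n$ are confirmatory with all entries at least $\eta n$, and $\rho_{PQ}(t')\ge\rho_{PQ}(t)+C/n$, then $m(t)-m(t')\le\delta_P+\delta_Q$.
4. The set $\mathcal R_n$ contains all but a fraction $O(1/n)$ of the confirmatory tables in $\mathcal T_n$. Hence a measure monotonic in three perspectives is constant on all but such a fraction of them. This order cannot be improved for measures monotonic in B, SB, SL and CL. ♦

We do not claim that the constants 3 and 12 are optimal.

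## 5. Selected measures of confirmation

The measures $Z$ and $A$, listed in Table 7 of [6], are

$$Z=\frac{ad-bc}{(a+c)(c+d)},\qquad A=\frac{ad-bc}{(a+b)(b+d)}\qquad\text{if }ad\ge bc,$$

$$Z=\frac{ad-bc}{(a+c)(a+b)},\qquad A=\frac{ad-bc}{(b+d)(c+d)}\qquad\text{if }ad<bc.$$

The four measures recommended in [6] are $S=x-y$, $N=u-v$, $c_3$ and $c_4$. On confirmatory tables, $c_3=ZA$ and $c_4=\min(Z,A)$. We compare them with

$$W=\frac{Z+A}2.$$

On confirmatory tables, $Z$ and $A$ are extreme cases of weighted kappa, and means of such coefficients are familiar in the study of rater agreement (see [16], [17]). Our claim concerns the optimality of $W$.

Recall two properties from [6]. Property M says that a measure is non-decreasing in $a,d$ and non-increasing in $b,c$. Maximality/minimality says that it is maximal exactly when $b=c=0$ and minimal exactly when $a=d=0$.

**Theorem 5.** On $\mathcal T$, the measure $W$ has defect exactly $1/2$ in each of the six perspectives. It therefore minimizes $\max_P\delta_P$ among continuous normalized confirmation measures. It satisfies all seven symmetries, property M, maximality/minimality, and the properties weak L and weak Ex₁ of [6]. Each of $S$, $N$, $c_3$, $c_4$ has $\max_P\delta_P=1$. ♦

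## 6. Conclusions

On each of the four domains, any comparison of confirmatory tables forced by a set of perspectives is forced by a chain that uses each of them at most once. This turns the exclusion theorem into the exact formula (3). It also determines the best compromise available to a continuous normalized measure, which $W$ attains.

Defects describe the worst case. It would be useful to find the corresponding trade-offs for the proportion of wrongly ordered pairs of rules.

## Appendix. Proofs

Two sign-preserving maps reduce the number of cases.

- The map $\tau(a,b,c,d)=(a,c,b,d)$ exchanges the orders of B and L, of SB and SL, and of CB and CL.
- The map $\nu(a,b,c,d)=(d,c,b,a)$ exchanges the orders of B and CB and of L and CL. It preserves those of SB and SL.

Both permute the ratios of Table 2 and the conditions of Table 3 accordingly. "By symmetry" refers to these two maps.

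We use two parametrizations of confirmatory tables of total 1. For $0\le y<h<x\le1$, put $e=(h-y)/(x-y)$ and

$$[x,h,y]=\big(ex,\ (1-e)y,\ e(1-x),\ (1-e)(1-y)\big).$$

For $0<h<1$ and $0\le v<u\le1$, put

$$\langle h;u,v\rangle=\big(hu,\ h(1-u),\ (1-h)v,\ (1-h)(1-v)\big).$$

These tables lie in $\mathcal T$ and have the indicated probabilities.

### Proof of Lemma 1

*Necessity.* No step decreases the sign, so the chain stays among confirmatory tables. A step in either member of a pair cannot decrease its shared quantity or, by (2), its ratio. Since $c=0\iff x=1\iff v=0$, steps in B, SB, SL and CL preserve $c=0$. Since $b=0\iff y=0\iff u=1$, steps in CB, SB, SL and L preserve $b=0$.

*Sufficiency.* The orders depend only on proportions. Each intermediate table below is positive if $t,t'$ are positive, and can be taken rational if $t,t'$ are rational. After rescaling, the constructions therefore work in all four domains.

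**(i) Opposite pairs.** By symmetry, consider {B, CB}. If $h\ge h'$, then

$$t\preceq_{\rm B}[\max(x,x'),h',y']\preceq_{\rm CB}t'.$$

If $h\le h'$, then

$$t\preceq_{\rm CB}[x',h',\min(y,y')]\preceq_{\rm B}t'.$$

**(ii) Adjacent pairs.** By symmetry, consider {B, SB}. If $x\le x'$, then

$$t\preceq_{\rm SB}[x',h',\min(y,y')]\preceq_{\rm B}t'.$$

Up to symmetry, the crossed pairs are {B, SL}, {SB, SL}, {B, L} and {B, CL}. In (iii)–(v), let $\rho\le\rho'$ be the values of the relevant ratio at $t$ and $t'$.

**(iii) {B, SL}.** The table $s=\langle h;u',v'\rangle$ has ratio $\rho'$ and the same $h$ as $t$. By (2), $x(s)\ge x$. Hence $t\preceq_{\rm B}s\preceq_{\rm SL}t'$.

**(iv) {SB, SL}.** For $\lambda>0$, the table $s=(\lambda a',\lambda b',c',d')$ satisfies $s\preceq_{\rm SL}t'$. We have $t\preceq_{\rm SB}s$ exactly when

$$ac'\le\lambda a'c\qquad\text{and}\qquad\lambda b'd\le bd'.$$

The entries $a,d,a',d'$ are positive. If $c'=0$, the first inequality holds. Otherwise $c>0$ by assumption, and it reads $\lambda\ge ac'/(a'c)$. If $b'=0$, the second inequality holds. Otherwise $b>0$, and it gives the positive upper bound $\lambda\le bd'/(b'd)$. When both bounds are present, they are compatible because $\rho\le\rho'$.

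**(v) {B, L} and {B, CL}.** We treat {B, L} for two tables of the same non-zero sign. The table of total 1 with $\rho_{\rm B,L}=\rho$ and marginal probabilities $h,e$ is

$$T(\rho,h,e)=\big(\rho he,\ h(1-\rho e),\ e(1-\rho h),\ 1-e-h(1-\rho e)\big).$$

It has $x=\rho h$ and $u=\rho e\le1$. Lowering $h$ to a smaller positive value multiplies the first two entries by a positive factor and does not decrease the other two. The result is therefore again in $\mathcal T$. Hence

$$t\preceq_{\rm B}T(\rho',h,e')\preceq_{\rm L}t'\quad\text{if }h\le h',\qquad t\preceq_{\rm L}T(\rho,h',e)\preceq_{\rm B}t'\quad\text{if }h>h'.$$

The confirmatory case of {B, CL} follows from the disconfirmatory case of {B, L}, by (1) and the identity $\rho_{\rm B,CL}(t)=1/\rho_{\rm B,L}(\bar t)$.

**(vi) {B, SB, $Q$} with $Q$ likelihoodist.** Suppose first that $x<1$, and let $s=\langle x;\ell_Q(t'),r_Q(t')\rangle$. The probabilities $u,e,v$ of $s$ lie in $[r_Q(t'),\ell_Q(t')]$, so $s\preceq_Qt'$. Also $x(s)>h(s)=x$, so (ii) leads from $t$ to $s$.

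Suppose now that $x=1$, that is, $c=0$. If $Q={\rm L}$, take $s=\langle e'/u';u',0\rangle$. Then $x(s)=1$ and $s\preceq_{\rm L}t'$, and (ii) again leads from $t$ to $s$. If $Q$ is SL or CL, the assumed condition gives $x'=1$, so (ii) leads directly to $t'$.

**(vii) All remaining sets.** Let $|\mathcal S|\ge3$. If $\mathcal S$ contains an opposite pair, use (i). If $\mathcal S\subseteq\{{\rm B,SB,SL,CL}\}$, it contains {B, SB, SL}, {B, SB, CL}, or the image of one of them under $\tau\nu$. This map fixes the entry $c$, so (vi) applies. Subsets of {CB, SB, SL, L} reduce to this case by $\tau$.

In every other case, $\mathcal S$ contains {B, L} or {CB, CL}, together with SB or SL. All four such triples are symmetric to {B, SB, L}, for which (vi) needs no condition. ∎

### Proof of Theorem 1

By (1), replacing $m$ with $t\mapsto-m(\bar t)$ if necessary, we may assume that the tables are confirmatory. If $t\preceq_{\mathcal S}t'$, adding the bounds along the chain of Lemma 1 gives

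$$m(t)-m(t')\le\sum_{P\in\mathcal S}\delta_P(m).\tag{5}$$

This proves "$\le$" in (3).

For the converse we use the standard device of a distance function, as in [8]. Give each step $\preceq_P$ the cost $w_P$. For confirmatory $s$, let $g(s)$ be the infimum of the costs of chains from $s$ to $t'$, with $g(t')=0$. A chain whose set of perspectives is $\mathcal S$ costs at least $\sum_{P\in\mathcal S}w_P$. Hence $g(t)$ is at least the right-hand side of (3).

For $K>0$, define $m=1+\min(g,K)$ on confirmatory tables, $m=0$ on neutral tables, and $m=-1$ on the rest. For confirmatory $s\preceq_Ps'$ we have $g(s)\le w_P+g(s')$, so $\delta_P(m)\le w_P$. Finally, $m(t)-m(t')=\min(g(t),K)$, and $K$ can be arbitrarily large. ∎

### Proof of Corollary 1

We use the usual envelopes of isotone approximation [15]. Suppose that $\Delta=\sum_{P\in\mathcal S}\delta_P(m)$ is finite. With $s$ restricted to tables of the same sign as $t$, put

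$$m^+(t)=\sup\{m(s):s\preceq_{\mathcal S}t\},\qquad m^-(t)=\inf\{m(s):t\preceq_{\mathcal S}s\}.$$

Both functions preserve $\preceq_{\mathcal S}$ on each sign class. By (5) and its disconfirmatory counterpart, $m-\Delta\le m^-\le m\le m^+\le m+\Delta$.

The mean $(m^++m^-)/2$ has the correct sign. Indeed, $m^+>0$ and $m^-\ge0$ on confirmatory tables, and dually on disconfirmatory ones. It is thus a confirmation measure, monotonic in all of $\mathcal S$ and within $\Delta/2$ of $m$.

Conversely, if a measure monotonic in $P$ is within $\varepsilon$ of $m$, then $\delta_P(m)\le2\varepsilon$. Both claims follow. ∎

### Proof of Theorem 2

Comparisons between tables of different signs, or between neutral tables, are respected by every confirmation measure. Parts 1–3 therefore follow from Table 3 and (1). For part 1 we also use $\rho_{PQ}(t)=1/\rho_{P\bar Q}(\bar t)$, where $P$ is the Bayesian member.

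By parts 2 and 3, a measure monotonic in two perspectives of one family depends, on confirmatory tables, on at most one of the two probabilities of either perspective. So it is strictly monotonic in neither. Together with part 3 and (2), this gives part 5.

For part 4 it remains to treat the four representative crossed pairs. For {B, L}, consider the tables with $a=0$. There $\rho_{\rm B,L}=0$ and $x=u=0$, while $h$ and $e$ vary. For the other three pairs, consider the tables with $c=0<b$. There the ratio is infinite, $x=1$ and $v=0$, while $h,y,u,e$ vary.

In each case Lemma 1 and (1) force a jointly monotonic measure to be constant on these tables. Each perspective of the pair has one constant and one varying probability there. So the measure is strictly monotonic in neither. ∎

### Proof of Theorem 3

*Necessity.* By symmetry, let $\{P,Q\}$ be {B, SB} or {B, CB}. Let $t$ be positive and confirmatory. For small $\varepsilon>0$, the table $t_\varepsilon=[x,x-\varepsilon,x-2\varepsilon]$ satisfies $t\preceq_{\{P,Q\}}t_\varepsilon$. As $\varepsilon\to0$, it tends to the neutral table $\frac12(x,x,1-x,1-x)$. By (5) and continuity, $m(t)\le w_P+w_Q$.

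This bound holds for all six pairs. Applying it to $t\mapsto-m(\bar t)$ and $\{\bar P,\bar Q\}$ gives $|m|\le w_P+w_Q$ on all of $\mathcal T^\circ$. Since $\mathcal T^\circ$ is dense in $\mathcal T$, (4) follows.

*Sufficiency.* The *midrange* of finitely many functions is the mean of their pointwise maximum and minimum. We use the following fact.

(∗) Let $\mu$ be the midrange of some confirmation measures with values in $[-1,1]$. If one of them, $f$, is monotonic in $P$, then $\delta_P(\mu)\le1/2$.

Indeed, $f/2\le\mu\le(f+1)/2$ on confirmatory tables, and $(f-1)/2\le\mu\le f/2$ on disconfirmatory ones.

Let $k_{PQ}$ be $\log_2\rho_{PQ}$ truncated to $[-1,1]$. It is a continuous confirmation measure, monotonic in $P$ and $Q$, and it equals 1 at $(1,0,0,1)$.

Choose $P_0$ and $Q_0$ with the smallest tolerances in the Bayesian and likelihoodist families, respectively. Put $\alpha=\min(w_{P_0},1/2)$ and $\beta=\min(w_{Q_0},1/2)$. By (4) and minimality, the other tolerances in the two families are at least $1-\alpha$ and $1-\beta$, respectively. By symmetry, assume $\alpha\le\beta$.

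Let $\mu_9$ be the midrange of all nine $k_{PQ}$, and let $\mu_3$ be the midrange of the three $k_{P_0Q}$. Put

$$m=2\alpha\,\mu_9+2(\beta-\alpha)\,\mu_3+(1-2\beta)\,k_{P_0Q_0}.$$

This convex combination is a continuous normalized confirmation measure. Defects are subadditive and positively homogeneous, so (∗) yields these upper bounds:

| | $P_0$ | other Bayesian | $Q_0$ | other likelihoodist |
|---|---|---|---|---|
| $\mu_9$ | 1/2 | 1/2 | 1/2 | 1/2 |
| $\mu_3$ | 0 | 1 | 1/2 | 1/2 |
| $k_{P_0Q_0}$ | 0 | 1 | 0 | 1 |
| $m$ | $\alpha$ | $1-\alpha$ | $\beta$ | $1-\beta$ |

The last row is within the tolerances. ∎

### Proof of Corollary 2

Applying EIS or HIS twice gives EHS. By the action of $\nu$, EHS gives $\delta_{\rm B}=\delta_{\rm CB}$ and $\delta_{\rm L}=\delta_{\rm CL}$. Negating $E$ exchanges $x$ with $y$ and fixes $h$, so ES gives the first equality. By (1), HS gives the second. Now apply Theorem 1 with the relevant opposite pair, in both directions. ∎

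### Proof of Theorem 4

The sets $\mathcal T_n$ and $\mathcal R_n$ are invariant under $\tau$ and $\nu$. For $1\le k\le n-1$, put $s_k=(k,0,n-1-k,1)$. This table has $x=k/(n-1)$, $h=k/n$ and $y=0$. Every stable $t'$ satisfies

$$a'+b'\le(n-1)x',\tag{6}$$

because $a'(n-1)-(a'+b')(a'+c')=a'd'-b'c'-a'$.

Suppose that $t$ is confirmatory, $t'$ is stable, and the interval $[x,x']$ contains a multiple of $1/(n-1)$. With $k=\lfloor(n-1)x'\rfloor$, inequality (6) gives

$$t\preceq_{\rm SB}s_k\preceq_{\rm B}t'.$$

We denote this two-step chain by $t\nearrow t'$.

**Part 1.** The chain $\nearrow$ settles {B, SB}. For {B, CB} we may assume $h\le h'$, after applying $\nu$ if necessary. Then $t\preceq_{\rm CB}s_{a'+b'}\preceq_{\rm B}t'$ by (6). The other pairs follow by symmetry.

**Part 2.** By part 1 and symmetry, it suffices to treat {B, SB, $Q$} with $Q$ likelihoodist. Since $t,t'\in\mathcal R_n$, we have $n\ge48$, $x\le1-12/(n-1)$ and $x'\ge12/(n-1)$.

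For $Q={\rm L}$, all the tables $s_k$ have the same $u$ and $e$, so

$$t\preceq_{\rm SB}s_{n-1}\preceq_{\rm L}s_1\nearrow t'.$$

For $Q={\rm SL}$, let $q=(1,0,\lfloor\frac{n-1}2\rfloor,\lceil\frac{n-1}2\rceil)$. It has $u=1$, $v\le1/2$ and $x\le2/n$, so

$$t\preceq_{\rm SB}s_{n-2}\preceq_{\rm SL}q\nearrow t'.$$

For $Q={\rm CL}$, put $i=\lfloor n/2\rfloor$, $j=n-i$, $k=\lfloor j/2\rfloor$, $l=\lfloor i/3\rfloor$, and

$$p_1=(i-1,\,j-2,\,1,\,2),\qquad q_1=(i-k,\,0,\,k,\,j),$$

$$p_2=(i-l,\,j-l-2,\,l,\,l+2),\qquad q_2=(6,\,0,\,i-6,\,j).$$

The tables $q_1,q_2$ are confirmatory. The tables $p_1,p_2$ are stable, since their values of $ad-bc$ are $2i-j\ge i-1$ and $2i-(j-i)l\ge i$.

All four tables have $e=i/n$. We have $p_1\preceq_{\rm CL}q_1$ because $1/2\ge k/j$. We have $p_2\preceq_{\rm CL}q_2$ because $l/(l+2)\ge1-6/i\ge(i-6)/j$. Moreover,

$$x(p_1)\ge1-\frac2{n-1},\qquad x(q_1)\le\frac12+\frac1{48},\qquad x(p_2)\ge\frac23,\qquad x(q_2)\le\frac{12}{n-1}.$$

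Therefore

$$t\nearrow p_1\preceq_{\rm CL}q_1\nearrow p_2\preceq_{\rm CL}q_2\nearrow t'.$$

Each of these chains stays in $\mathcal T_n$ and uses each perspective at most three times.

**Part 3.** Let $P$ be the Bayesian member of the pair. We may assume $\eta\le1/4$. Put $\varepsilon=\eta/2$ and $K=2/\varepsilon^3$. We may also assume $n\ge10K/\eta$. Indeed, $\rho_{PQ}(t')\le\eta^{-2}$, so for smaller $n$ the hypothesis cannot hold once $C$ is large.

Let $\sigma_1=1$ if $P={\rm CB}$ and $\sigma_1=-1$ otherwise. Let $\sigma_2=1$ if $Q={\rm CL}$ and $\sigma_2=-1$ otherwise. Put

$$z=(3,\ \sigma_1-3,\ \sigma_2-3,\ 3-\sigma_1-\sigma_2).$$

Moving a positive table in the direction $z$ preserves its total. It changes $h$ and $e$ at rates $\sigma_1/n$ and $\sigma_2/n$. It raises $x,u$ and lowers $y,v$ at rates at least $1/n$, because $z_a,z_d\ge1$ and $z_b,z_c\le-1$. So a move by $Kz$ raises $\ell_P,\ell_Q$ and lowers $r_P,r_Q$ by at least $K/n$.

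Let $t_1=t+Kz$ and $t_1'=t'-Kz$. Their entries are at least $\varepsilon n$. On such tables $\rho_{PQ}$ is a Lipschitz function of the proportions. Hence $1<\rho_{PQ}(t_1)\le\rho_{PQ}(t_1')$ if $C$ is large in terms of $\eta$.

Constructions (iii)–(v) give a real table $s_0$ of total $n$ with $t_1\preceq_Ps_0\preceq_Qt_1'$, or with $P$ and $Q$ exchanged. Its proportions are at least $\varepsilon^3$:

- in (iii), each is a product of two numbers that are at least $\varepsilon$;
- in (iv), the factor $\lambda$ lies in $[\varepsilon^2,\varepsilon^{-2}]$;
- in (v), two proportions are multiplied by a factor at least $\varepsilon$, and the others do not decrease.

Round $s_0$ to an integer table $s$ of total $n$, changing each entry by less than 1. Then $s$ is positive, and each of the six probabilities changes by at most $2/(\varepsilon^3n)=K/n$. The moves by $Kz$ absorb this error. Thus $t\preceq_Ps\preceq_Qt'$, or the same with $P$ and $Q$ exchanged.

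**Part 4.** We have $ad-bc=na-(a+b)(a+c)$. For each choice of margins, at most one table therefore satisfies $0\le ad-bc<n$. So only $O(n^2)$ tables are neutral, or confirmatory but not stable. Also, only $O(n^2)$ tables have an entry below 12.

There are $\binom{n+3}3$ non-negative integer tables of total $n$. Those with a zero margin have $ad=bc$, and $t\mapsto\bar t$ exchanges the two non-zero signs. So there are $n^3/12+O(n^2)$ confirmatory tables. This gives the fraction $O(1/n)$, and constancy follows from part 2.

For optimality, let $m=2$ on tables with $c=0$, and $m=\operatorname{sign}(ad-bc)$ elsewhere. This measure is monotonic in B, SB, SL and CL. It equals 2 on $\binom n2$ confirmatory tables and 1 on all other confirmatory tables. ∎

### Proof of Theorem 5

The measures $Z$ and $A$ are continuous on $\mathcal T$ and take values in $[-1,1]$. We have

$$Z=1\iff c=0,\qquad A=1\iff b=0,\qquad Z=-1\iff a=0,\qquad A=-1\iff d=0.$$

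Thus $W$ is continuous and normalized. It satisfies maximality/minimality, and hence weak L. Both $Z$ and $A$ have property M and weak Ex₁ [6, Table 8]. These properties are inequalities between the values at prescribed pairs of tables, so averaging preserves them.

The formulas show that $Z$ and $A$ satisfy HS. The map $\tau$ exchanges them on confirmatory tables and fixes each of them on disconfirmatory tables. So $W$ satisfies HS and IS, which generate all seven symmetries.

On confirmatory tables, the quotients

$$\frac ZS=\frac{b+d}{c+d},\qquad\frac AS=\frac{a+c}{a+b}$$

lie weakly on opposite sides of 1. Hence $S$ lies between $Z$ and $A$ there, and by HS everywhere. So $W$ is the midrange of $Z$, $A$ and $S$.

The measure $Z$ equals $1-1/\rho_{\rm B,CL}$ on confirmatory tables and $\rho_{\rm B,L}-1$ on the others, so it is monotonic in B. The measure $S$ is monotonic in SB. By (∗), $\delta_{\rm B}(W)\le1/2$ and $\delta_{\rm SB}(W)\le1/2$. Invariance under $\tau$ and $\nu$ gives the same bound in the other four perspectives. Theorem 3 now shows that all six defects equal $1/2$, and that no continuous normalized measure has a smaller maximal defect.

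Finally, $\delta_{\rm SB}(S)=\delta_{\rm SL}(N)=0$, so Theorem 3 gives $\delta_{\rm B}(S)=\delta_{\rm L}(N)=1$. For $k\ge1$ we have $(1,0,0,1)\preceq_{\rm B}(1,k-1,0,k)$. Both $c_3$ and $c_4$ equal 1 on the first table and $1/(2k-1)$ on the second. Letting $k\to\infty$ gives $\delta_{\rm B}(c_3)=\delta_{\rm B}(c_4)=1$. ∎
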